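\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newenvironment{pf}{\emph{Proof.}}{\hfill$\square$\par}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Geometric Averaging of Lipschitz Differential Inclusions: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the system $\dot x\in\eps X(\phi,x)$, $\dot\phi\in\Omega(x)$ on a forward invariant set $D$. The data are bounded, compact- and convex-valued, and Lipschitz in $x$, and the phase speed is bounded away from zero. Qian and Fang state that averaging $X$ uniformly over the phase changes the reachable sets by $\mathcal O(\eps)$ on time intervals of length $\mathcal O(1/\eps)$. That statement is false in general. It holds if and only if, at each point of $D$, either $\Omega$ is single-valued or $X$ is almost everywhere constant in the phase. A short proof is given for all these cases, based on one construction and one scalar recursion. Without the extra condition, the same argument proves one of the two claimed inclusions, and it proves the full two-sided estimate for an average weighted by the time spent at each phase.
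\end{abstract}

\section{Introduction}

Many oscillating systems combine a rapidly turning phase with a slowly drifting state. Averaging removes the phase and keeps the drift \cite{SVM}. When the model is uncertain, both velocities may be set-valued, and the accuracy of averaging is measured by the Hausdorff distance between reachable sets.

For inclusions that are periodic in time, an error of order $\eps$ is a classical result of Plotnikov; see the survey \cite{KPS}. The shortest earlier proof known to the author is that of Bright \cite[Lemma~3.3]{Bright}. It treats one direction by a moving average, and the other by a jointly measurable selection in two variables and an exchange of integrals. Each direction produces an approximate solution, which Filippov's theorem then replaces by an exact one. Bombrun and Pomet \cite{BP} use a related two-variable construction for systems that are linear in the control. For more general set-valued fast dynamics that do not depend on the slow state, Grammel \cite{Grammel} obtains the order $\eps^{1/3}$ under transitivity conditions.

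Qian and Fang \cite{QF} let the phase speed be both set-valued and state-dependent. Their main averaging theorem \cite[Theorem~1]{QF} asserts an error of order $\eps$ for the uniform phase average. Its proof involves sequences of return times, two intermediate trajectories, a synchronization of angles and a covering space. Only one of the two required inclusions is argued in detail, and the other is false (\emph{Example~\ref{ex:one}}). The theorem therefore cannot be proved as stated. This paper proves it in every case where it is true, and corrects it in the remaining cases.

The contributions, all under the boundedness, convexity, Lipschitz and invariance conditions of \emph{Assumption~\ref{as}}, are these.
\begin{enumerate}
\item One inclusion is proved in general. The two-sided estimate is proved when every state in $D$ is \emph{neutral}, meaning that the phase speed there is single-valued or the slow field there is a.e.\ constant in the phase.
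\item The two-sided estimate is proved in general for a time-weighted average.
\item Neutrality is shown to be necessary. Without it, the error of the uniform average does not even tend to zero.
\end{enumerate}

Two choices keep the proof short. First, the phase becomes the independent variable and time becomes a state coordinate, so every turn has length $2\pi$ and no return times occur. Second, the approximating solution is built directly from an ordinary differential equation, by a rule that serves both directions. No intermediate trajectory, two-variable selection or appeal to Filippov's theorem is needed, and no averaging theorem is quoted.

The ingredients have precedents. Using an angle as the independent variable is classical in averaging \cite{SVM}; see also the Kepler systems of \cite{BP} and the phase-based system of \cite[Section~IV]{QF}. Comparing two inclusions with the same mean is Plotnikov's partial averaging \cite{Plot}, so the statement of \emph{Lemma~\ref{le}} is not claimed as new. Freezing the state and matching integrals over a period belongs to the same tradition and is also used in \cite{QF}. Selection by nearest points is a standard device \cite{AC}.

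Section II gives the short proof. Section III treats the weighted average and the necessity of neutrality. Section IV contains two examples, and Section V concludes.

\section{Geometric Averaging Approximation}

Let $\mathcal S^1=\R/2\pi\mathbb Z$, and let $\mathbb B$ be the closed Euclidean unit ball. Write $\conv(\R^d)$ for the nonempty compact convex subsets of $\R^d$, with the Hausdorff metric $d_H$. For a set-valued map $A(\phi,z)$, the Aumann mean $\bar A(z)$ is the set of vectors $\frac1{2\pi}\int_0^{2\pi}g(\phi)\dd\phi$, where $g$ is measurable and $g(\phi)\in A(\phi,z)$ a.e. The original and averaged systems are
\begin{align}
\dot x&\in\eps X(\phi,x), & \dot\phi&\in\Omega(x),\label{orig}\\
\dot y&\in\eps\bar X(y), & \dot\psi&\in\Omega(y).\label{avg}
\end{align}
Solutions are locally absolutely continuous and satisfy the inclusions a.e. Both systems start from the same state $x_0$ and the same phase. After a shift, the initial time and phase are $0$. The sets of attainable values $x(t)$ and $y(t)$ are denoted by $\mathcal R_t$ and $\bar{\mathcal R}_t$.

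\begin{Assumption}\label{as}
The map $X:\mathcal S^1\times\R^n\to\conv(\R^n)$ is measurable in $\phi$, $\lambda$-Lipschitz in $x$ and bounded by $M_X$. The map $\Omega:\R^n\to\conv(\R)$ is $\lambda_\omega$-Lipschitz, and $\Omega(x)\subset[m,M]$ with $m>0$. All solutions of \eqref{orig} and \eqref{avg} that start in the set $D\subset\R^n$ remain in $D$.
\end{Assumption}

\begin{Remark}\label{re}
This covers the hypotheses of \cite[Theorem~1]{QF}. The upper semicontinuity assumed there implies measurability. Negative phase speeds are handled by replacing $\phi$ with $-\phi$. On a null set of phases where the Lipschitz bound fails, one may set $X=\{0\}$ without changing solutions or means.

In \cite{QF} the bounds are imposed on a compact convex set $D$ that solutions do not leave. Here, as in \cite{Bright}, the data are taken on all of $\R^n$. Data given only on $D$ are extended by composing with the projection onto $D$. This keeps all constants, and invariance refers to the extended system. If the bounds hold near $D$, one projects onto a slightly larger set $D+\rho\mathbb B$ instead. Thus $D$ is an invariant set and not a constraint that discards solutions. Under the latter reading the estimate fails even for $\Omega=\{1\}$ (\emph{Example~\ref{ex:two}}).
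\end{Remark}

The assertion of \cite[Theorem~1]{QF} is that for each $L>0$ there is a constant $c$ such that, for all small $\eps$ and all $x_0\in D$,
\begin{equation}\label{claim}
d_H(\operatorname{cl}\mathcal R_t,\bar{\mathcal R}_t)\le c\eps,\qquad 0\le t\le L/\eps .
\end{equation}

\begin{Definition}[Neutral state]
A state $x$ is neutral if $\Omega(x)$ is a single point or $X(\cdot,x)$ is a.e.\ equal to a fixed set.
\end{Definition}

\begin{Theorem}\label{th:main}
Let \emph{Assumption~\ref{as}} hold, let $L>0$, and put
\[
K=\frac{1+M_X}{m},\qquad \ell=\frac{\lambda+K\lambda_\omega}{m},
\]
\[
c=4\pi K(1+M_X)e^{\ell ML}.
\]
Then, for all $\eps>0$ and $x_0\in D$:

i) $\bar{\mathcal R}_t\subset\mathcal R_t+c\eps\mathbb B$ for $0\le t\le L/\eps$;

ii) if every state in $D$ is neutral, then \eqref{claim} holds.
\end{Theorem}

Two classical facts are used.
\begin{itemize}
\item The mean of a bounded measurable map $\mathcal S^1\to\conv(\R^d)$ belongs to $\conv(\R^d)$ \cite{Aumann}.
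\item If $f(s,z)$ is bounded, measurable in $s$ and continuous in $z\in\R^d$, then $z'=f(s,z)$ has a solution on any given compact interval, from any initial value (Carath\'eodory; see \cite[Chapter~2]{CL}).
\end{itemize}
Let $\Pi(g,C)$ be the point of $C\in\conv(\R^d)$ nearest to $g$. It is continuous in $(g,C)$, since a limit of nearest points is a nearest point and the latter is unique. Applying $\Pi$ to selections shows that taking the mean preserves Lipschitz constants. In particular, $\bar X$ has all the properties assumed of $X$.

\begin{Lemma}[Comparison]\label{le}
Let $A_1,A_2:\mathcal S^1\times\R^d\to\conv(\R^d)$ be measurable in $s$, $\ell$-Lipschitz in $z$ and bounded by $K$. Let $z_1'\in\eps A_1(s,z_1)$ on $[0,\infty)$, and suppose that $\bar A_1(p)\subset\bar A_2(p)$ at every point $p$ visited by $z_1$. Then $z_2'\in\eps A_2(s,z_2)$ has a solution with $z_2(0)=z_1(0)$ and
\[
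\|z_1(s)-z_2(s)\|\le4\pi K\eps\,e^{\ell\eps s},\qquad s\ge0 .
\]
\end{Lemma}

\begin{pf}
Suppose that $z_2$ has been built up to $s=2\pi k$. Put $h=2\pi\eps$, $I=[2\pi k,2\pi(k+1)]$, $p=z_1(2\pi k)$ and $e_k=\|z_2(2\pi k)-p\|$. The function
\[
g_1(s)=\Pi\big(z_1'(s)/\eps,\,A_1(s,p)\big),\qquad s\in I,
\]
is a measurable selection of $A_1(\cdot,p)$. By hypothesis, some measurable selection $g_2$ of $A_2(\cdot,p)$ has the same integral over $I$. By Carath\'eodory's theorem, $z_2$ can be continued across $I$ as a solution of
\[
z_2'=\eps\,\Pi\big(g_2(s),\,A_2(s,z_2)\big).
\]
On $I$ one has $\|z_1-p\|\le Kh$ and $\|z_2-p\|\le e_k+Kh$. With $r_k=e_k+2Kh$, it follows that $\|z_1-z_2\|\le r_k$ on $I$, and the Lipschitz condition gives
\[
\|z_1'-\eps g_1\|+\|z_2'-\eps g_2\|\le\eps\ell r_k\quad\text{a.e.\ on }I.
\]
Since $\int_I(g_1-g_2)=0$, integration yields $e_{k+1}\le e_k+\ell hr_k$, that is, $r_{k+1}\le(1+\ell h)r_k$. As $r_0=2Kh$, one obtains $r_k\le2Khe^{\ell hk}\le4\pi K\eps e^{\ell\eps s}$ for $s\in I$.
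\end{pf}

\medskip
\emph{Proof of Theorem~\ref{th:main}.} The first step writes both systems in the phase coordinate, the second compares their means, and the third returns to time.

\emph{\textbf{Step 1:}} Define subsets of $\R^{1+n}$ by
\begin{align*}
G(s,x)&=\{(1,v)/\omega:\ v\in X(s,x),\ \omega\in\Omega(x)\},\\
H(x)&=\{(1,v)/\omega:\ v\in\bar X(x),\ \omega\in\Omega(x)\}.
\end{align*}
Each is compact and bounded by $K$. Each is convex, being the part of a convex cone whose first coordinate lies in an interval. The inequality
\[
\Big\|\frac{(1,v)}{\omega}-\frac{(1,\tilde v)}{\tilde\omega}\Big\|
\le\frac{\|v-\tilde v\|+K|\omega-\tilde\omega|}{m}
\]
shows that these sets depend continuously on the sets defining them. Hence $G$ is measurable in $s$, and by the same inequality $G$ and $H$ are $\ell$-Lipschitz in $x$.

Along a solution of \eqref{orig}, the accumulated phase $s=\phi(t)$ is a bi-Lipschitz change of variable. Regarded as a function of $s$, the pair $z=(\tau,\xi)=(\eps t,x)$ satisfies
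\begin{equation}\label{lift}
z'\in\eps G(s,\xi),\qquad z(0)=(0,x_0).
\end{equation}
Conversely, a solution of \eqref{lift} has $\eps/M\le\tau'\le\eps/m$. Inverting $t=\tau(s)/\eps$ gives a solution of \eqref{orig} with $x(\tau(s)/\eps)=\xi(s)$. The same correspondence holds between \eqref{avg} and $z'\in\eps H(\xi)$. All solutions may be taken on $[0,\infty)$, since they can be continued by $z'=\eps\Pi(0,G)$ or $z'=\eps\Pi(0,H)$.

\emph{\textbf{Step 2:}} As $H$ is closed, convex and independent of $s$, one has $\bar H=H$. The elements of $H(x)$ are the means of those selections $(1,v(s))/\omega$ of $G(\cdot,x)$ in which $\omega$ is constant. Therefore
\begin{equation}\label{means}
\bar H(x)\subset\bar G(x).
\end{equation}
If $\Omega(x)$ is a point, every selection has this form. If $X(\cdot,x)$ is a.e.\ constant, then $G(\cdot,x)=H(x)$ a.e. So \eqref{means} is an equality at neutral states.

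Thus \emph{Lemma~\ref{le}} always applies to $(A_1,A_2)=(H,G)$. In case ii) it also applies to $(A_1,A_2)=(G,H)$, because solutions remain in $D$.

\emph{\textbf{Step 3:}} In either case let $z_1$ be any solution from $(0,x_0)$, and let $z_2$ be given by the lemma. Write $z_i=(\tau_i,\xi_i)$, and let $x_i(t)$ be the corresponding trajectories in time. For $0\le t\le L/\eps$ choose $s$ with $\tau_1(s)=\eps t$. Then $\eps s\le ML$. Since $x_2$ is $\eps M_X$-Lipschitz and $x_2(\tau_2(s)/\eps)=\xi_2(s)$,
\begin{align*}
\|x_1(t)-x_2(t)\|
&\le\|\xi_1(s)-\xi_2(s)\|+M_X|\tau_1(s)-\tau_2(s)|\\
&\le(1+M_X)\,4\pi K\eps\,e^{\ell ML}=c\eps .
\end{align*}
The pair $(H,G)$ gives i), and the two pairs together give ii). \hfill$\square$

\section{Correction and Validity Analysis}

A set-valued phase speed lets a solution linger at some phases and hurry through others. The uniform mean $\bar X$ ignores this freedom, whereas $\bar G$ records it.

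\begin{Definition}[Time-weighted average]
Let $F(x)$ be the set of all quotients
\[
\int_0^{2\pi}\frac{v(s)}{\omega(s)}\dd s\ \Big/\int_0^{2\pi}\frac{\mathrm ds}{\omega(s)}
\]
with measurable $v(s)\in X(s,x)$ and $\omega(s)\in\Omega(x)$. Equivalently, $F(x)=\{b/a:(a,b)\in\bar G(x)\}$. The reachable set at time $t$ of
\begin{equation}\label{weighted}
\dot y\in\eps F(y),\qquad y(0)=x_0,
\end{equation}
is denoted by $\hat{\mathcal R}_t$.
\end{Definition}

\begin{Theorem}[Corrected approximation]\label{th:corr}
Let \emph{Assumption~\ref{as}} hold, and let $L$ and $c$ be as in \emph{Theorem~\ref{th:main}}. For all $\eps>0$ and $x_0\in D$, each state trajectory of \eqref{orig} stays within $c\eps$ of a trajectory of \eqref{weighted} on $[0,L/\eps]$, and conversely. In particular,
\[
d_H(\operatorname{cl}\mathcal R_t,\hat{\mathcal R}_t)\le c\eps,\qquad0\le t\le L/\eps .
\]
\end{Theorem}

\begin{pf}
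Every $(a,b)\in\bar G(x)$ satisfies $1/M\le a\le1/m$ and $\|b\|\le M_Xa$. As in \emph{Step~1}, a solution of $z'\in\eps\bar G(\xi)$ from $(0,x_0)$ therefore gives an $\eps M_X$-Lipschitz solution of \eqref{weighted}.

Every solution $y$ of \eqref{weighted} arises in this way. Indeed, let $a(t)$ be the least number with $a(t)(1,\dot y/\eps)\in\bar G(y)$. Since $\bar G$ has a closed graph, this number is a lower semicontinuous function of $(y,\dot y)$, so it is measurable in $t$. In the variable $s=\int_0^t\mathrm du/a(u)$, the pair $z=(\eps t,y)$ solves $z'\in\eps\bar G(\xi)$.

The maps $G$ and $\bar G$ have the same mean. Hence \emph{Lemma~\ref{le}} applies to them in both orders, and \emph{Step~3} gives the result.
\end{pf}

\begin{Theorem}[Necessity of neutrality]\label{th:nec}
Let \emph{Assumption~\ref{as}} hold, let $L$ and $c$ be as in \emph{Theorem~\ref{th:main}}, and suppose that $x_0\in D$ is not neutral. Then there are $\theta\in(0,L]$ and $\delta>0$ such that, for all $\eps>0$,
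\[
d_H(\operatorname{cl}\mathcal R_{\theta/\eps},\bar{\mathcal R}_{\theta/\eps})\ge\delta-c\eps .
\]
Consequently, the assertion \eqref{claim} is true if and only if every state in $D$ is neutral.
\end{Theorem}

\begin{pf}
Write $\Omega(x_0)=[\alpha,\beta]$ with $\alpha<\beta$. A compact convex set is determined by its support function on a countable dense set of directions. Since $X(\cdot,x_0)$ is not a.e.\ constant, there is a unit vector $q$ for which
\[
\sigma(s)=\max\{q\cdot v:\ v\in X(s,x_0)\}
\]
is not a.e.\ equal to its mean $\bar\sigma$. Let $v(s)$ be the maximizer of least norm. It is measurable, being the limit of $\Pi(jq,X(s,x_0))$ as $j\to\infty$. Take $\omega(s)=\alpha$ where $\sigma(s)>\bar\sigma$, and $\omega(s)=\beta$ elsewhere. Then
\[
\int_0^{2\pi}\frac{\sigma-\bar\sigma}{\omega}\dd s
=\Big(\frac1\alpha-\frac1\beta\Big)\int_0^{2\pi}(\sigma-\bar\sigma)_+\dd s>0 .
\]
So the mean $(a,b)\in\bar G(x_0)$ of $(1,v)/\omega$ satisfies $q\cdot b/a=\bar\sigma+\gamma$ with $\gamma>0$.

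Let $z=(\tau,\xi)$ solve $z'=\Pi((a,b),\bar G(\xi))$ from $(0,x_0)$. The right-hand side is continuous, so $\eta=\xi\circ\tau^{-1}$ is a $C^1$ curve, independent of $\eps$, with $\eta'(0)=b/a$. The curve $t\mapsto\eta(\eps t)$ solves \eqref{weighted}, and
\[
q\cdot(\eta(\theta)-x_0)=(\bar\sigma+\gamma)\theta+o(\theta)\quad\text{as }\theta\to0 .
\]
On the other hand, every solution of \eqref{avg} satisfies $q\cdot\dot y\le\eps(\bar\sigma+\lambda\|y-x_0\|)$ and $\|y-x_0\|\le\eps M_Xt$. Therefore
\[
q\cdot(y(\theta/\eps)-x_0)\le\bar\sigma\theta+\lambda M_X\theta^2 .
\]
For a small fixed $\theta\in(0,L]$, the point $\eta(\theta)$ is thus at distance at least $\delta=\gamma\theta/2$ from $\bar{\mathcal R}_{\theta/\eps}$, for every $\eps$. By \emph{Theorem~\ref{th:corr}}, it is within $c\eps$ of $\mathcal R_{\theta/\eps}$. This proves the lower bound, and the equivalence follows with \emph{Theorem~\ref{th:main}}.
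\end{pf}

\section{Application to Two Examples}

The first example refutes \eqref{claim} by direct calculation, independently of the results above.

\begin{Example}[Drift caused by the phase speed]\label{ex:one}
Take $n=1$, $D=[-1,1]$, $x_0=0$ and
\[
X(\phi,x)=\{(1-x^2)_+\cos\phi\},\qquad\Omega(x)=[1/3,1].
\]
The endpoints of $D$ are equilibria, so $D$ is invariant, and all hypotheses of \cite[Theorem~1]{QF} hold. Here $\bar X=\{0\}$, so $\bar{\mathcal R}_t=\{0\}$.

Choose the admissible speed $\dot\phi=1/(2+\cos\phi)$. Then
\[
\frac{\mathrm dt}{\mathrm d\phi}=2+\cos\phi,\qquad
\frac{\mathrm d}{\mathrm d\phi}\operatorname{artanh}x=\eps\cos\phi\,(2+\cos\phi).
\]
Each turn takes time $4\pi$ and increases $\operatorname{artanh}x$ by $\pi\eps$. For $\eps=L/(4\pi k)$ with $k$ a positive integer, this gives $x(L/\eps)=\tanh(L/4)$. The left side of \eqref{claim} at $t=L/\eps$ is then at least $\tanh(L/4)$, however large $k$ is.
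\end{Example}

The example also locates the gap in \cite{QF}. To follow an averaged solution, one is free to choose a phase speed that is nearly constant on each turn. In the reverse inclusion \cite[Eq.~(23)]{QF}, which is asserted by analogy, the phase speed is given and need not be nearly constant.

The second example explains why \emph{Remark~\ref{re}} treats $D$ as an invariant set.

\begin{Example}[State constraints]\label{ex:two}
Take $D=[-1,1]\times\{0\}$, $\Omega=\{1\}$ and, for $x=(x^1,0)\in D$,
\[
X(\phi,x)=\{u\,(1-(x^1)^2,\ \cos\phi):\ 0\le u\le1\}.
\]
Suppose that solutions leaving $D$ are simply discarded. A remaining solution of \eqref{orig} has $u\cos\phi=0$ a.e., so its state is constant. Yet $(\tanh\eps t,0)$ solves \eqref{avg} and stays in $D$. Under this reading, \eqref{claim} fails even with a constant phase speed.
\end{Example}

\section{Conclusion}

Under \emph{Assumption~\ref{as}}, geometric averaging reduces to one comparison lemma once time is carried as a state. The uniform average is accurate to order $\eps$ on intervals of length $L/\eps$ exactly when all states in $D$ are neutral. The time-weighted average is accurate to that order in every case. The infinite-interval results in \cite[Section~III]{QF} are derived from the uniform estimate and are not examined here. Restating them for the time-weighted average is a natural next step.

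\end{document}
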